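# One, Three, or All: An Exact Minimax Lower Bound for Voting from Tandem Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Chebyshev-Cantelli oracle bound of Wu et al. (2021) can be improved by a method that sees the same information, namely the losses of the voters and the tandem losses of all pairs. Let $G$ be the average loss, $T$ the average tandem loss, and $C$ the Chebyshev-Cantelli bound. Over all weightings, and over all other deterministic aggregation rules, the best guarantee in terms of $G$ and $T$ is exactly $\min\{G,3T,C\}$. The three terms are attained by a single voter, a majority of three, and the full vote. Our main result is the matching lower bound, which holds for every rule and every ensemble size. Its proof combines linear programming duality with judicious partitions of graphs. Consequently, minimization of the Chebyshev-Cantelli bound is minimax optimal for large homogeneous ensembles in an explicit region. It loses a factor of at most $4/3$ whenever any rule can be guaranteed to beat a single voter. For randomized rules the best guarantee is exactly $\min\{G,C/2\}$.

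## 1 Introduction

A weighted majority vote can be accurate even when its members are not, provided that they seldom err together. Second order bounds quantify this effect through the probability that two members err on the same example, known as the tandem loss. The bounds serve both as certificates and as objectives for choosing the weights.

The C-bound (Lacasse et al., 2007; Germain et al., 2015) applies the Chebyshev-Cantelli inequality to the weight of the erring voters. The tandem bound of Masegosa et al. (2020) is weaker, but easier to estimate and to minimize. Wu et al. (2021) introduced an offset that gives the strength of the former in the convenient form of the latter. Other work has refined the estimation of this oracle bound (Wu and Seldin, 2022), imposed further assumptions on the ensemble (Theisen et al., 2023), or used the joint errors of all the voters (Zantedeschi et al., 2021; Bastian et al., 2026).

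It is classical that the Chebyshev-Cantelli inequality is tight, and so the C-bound is the right bound for a *given* vote whenever it improves on the first order bound (Germain et al., 2015). This does not say whether the vote was the right one to use. A learner who knows all the tandem losses could keep a small committee, give extra weight to a few leaders, nest several votes, or use a rule that is not monotone. The distribution that makes the inequality tight does not exclude gains from such choices. It places the errors on ties, and a rule may win half of them.

Related questions have been studied for fixed rules and for first order information. Ladha (1992) used the Chebyshev-Cantelli inequality to give a sufficient condition for a correlated jury to beat its average member. Kaniovski and Zaigraev (2011) and Zaigraev and Kaniovski (2012) analyzed quota rules for homogeneous juries, including worst-case bounds obtained by linear programming. Mazzetto et al. (2021) selected committees, among them committees of three, by their worst-case error given individual errors and pairwise disagreements. When nothing is known about dependence, following the best single source is optimal in binary problems (de Oliveira et al., 2021). To our knowledge, the optimal guarantee over all rules has not been determined for pairwise information.

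We determine it. Our contributions are the following.

1. We prove that for every aggregation rule there is a distribution with all individual losses equal to $G$ and all pairwise tandem losses equal to $T$ on which the rule has risk at least $\min\{G,3T,C\}$. This matches an elementary upper bound.
2. We deduce exactly when minimization of the bound of Wu et al. is optimal for large homogeneous ensembles. We also obtain a necessary and sufficient condition for a jury with known pairwise correlations to be guaranteed to beat one juror.
3. We show that adding a random amount of weight to one random voter halves the bound of Wu et al. in expectation when the offset is nonnegative. The resulting guarantee $\min\{G,C/2\}$ is optimal among randomized rules.

## 2 Problem setup

**Voters and losses.** Let $\mathcal Y$ be a finite label set containing $\{0,1\}$, let $h_1,\dots,h_M$ be classifiers, and write $[M]=\{1,\dots,M\}$. Only the joint law of the predictions and the label matters below, so we identify a data distribution $D$ with the law of $(h_1(X),\dots,h_M(X),Y)$. Its *tandem matrix* $\Lambda$ has entries

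$$\Lambda_{ij}=\mathbb P_D\big(h_i(X)\ne Y,\ h_j(X)\ne Y\big).$$

The diagonal holds the individual losses. The matrix determines the joint law of the errors of each pair. In particular, it determines the tandem losses with an offset, and their variances, used by Wu et al.

**Weighted majority vote.** For a distribution $\rho$ on $[M]$, the vote $\mathrm{MV}_\rho$ outputs a label of largest $\rho$-weight, with any fixed rule for ties. We put

$$Z_\rho=\sum_i\rho_i\mathbb 1\big(h_i(X)\ne Y\big),\qquad G_\rho=\mathbb E[Z_\rho]=\sum_i\rho_i\Lambda_{ii},\qquad T_\rho=\mathbb E[Z_\rho^2]=\sum_{i,j}\rho_i\rho_j\Lambda_{ij}.$$

The vote can err only when $Z_\rho\ge 1/2$. We work in the domain

$$\Omega=\{(G,T):\ 0<G<1/2,\ \ G^2\le T\le G\}.$$

The constraints on $T$ hold for every ensemble.

**Second order guarantees.** An *aggregation rule* is any map $g:\mathcal Y^M\to\mathcal Y$. Its risk is $L_D(g)=\mathbb P_D\big(g(h_1(X),\dots,h_M(X))\ne Y\big)$. Define

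$$W(g,\Lambda)=\max\{L_D(g):D\text{ has tandem matrix }\Lambda\},\qquad R(\Lambda)=\min_g W(g,\Lambda).$$

Thus $R(\Lambda)$ is the smallest risk that can be certified by choosing a rule with exact knowledge of $\Lambda$ and unlimited computation.

**Homogeneous ensembles.** For $(G,T)\in\Omega$, let $\Lambda_M(G,T)$ be the $M\times M$ matrix with $G$ on the diagonal and $T$ elsewhere. It is a tandem matrix for every $M$. To realize it, with probability $G^2/T$ let the voters err independently at rate $T/G$, and otherwise let them all be correct.

## 3 A review of second order oracle bounds

For $\mu<1/2$, write

$$C_\mu(G,T)=\frac{T-2\mu G+\mu^2}{(1/2-\mu)^2}.$$

**Theorem 1** (Wu et al., 2021, Theorem 7). *For all $D$, all $\rho$, and all $\mu<1/2$, we have $L_D(\mathrm{MV}_\rho)\le C_\mu(G_\rho,T_\rho)$.*

The choice $\mu=0$ gives the tandem bound $4T$. On $\Omega$, the best offset and the resulting C-bound are

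$$\mu^*=\frac{G/2-T}{1/2-G},\qquad C=C(G,T)=C_{\mu^*}(G,T)=\frac{T-G^2}{1/4+T-G}.\tag{1}$$

We have $C<2G$ if and only if $T<G/2$ (Wu et al., 2021, Appendix C). We will use the classical extremal distribution in the following form.

**Lemma 2.** *If $(G,T)\in\Omega$ and $T<G/2$, then $0<\mu^*<1/2$, $0\le C<1$, and*

$$(G,T)=(1-C)\,\big(\mu^*,(\mu^*)^2\big)+C\,\big(\tfrac12,\tfrac14\big).$$

*Proof.* Put $s=T-G^2$ and $d=1/2-G$. Then $\mu^*=G-s/d$ and $C=s/(d^2+s)$. Together with (1), this gives the stated ranges. The law with mass $1-C$ at $G-s/d$ and mass $C$ at $G+d$ has mean $G$ and variance $s$. ∎

## 4 Main results

We first state an upper bound and the lower bound that matches it. We then draw consequences for bound minimization, and finally treat randomized rules. Let

$$B(G,T)=\min\{G,\ 3T,\ C(G,T)\}.$$

**Theorem 3.** *For every tandem matrix $\Lambda$ and every $\rho$ with $(G_\rho,T_\rho)\in\Omega$, there is a weighting $\rho'$, computable from $\Lambda$ and $\rho$, such that*

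$$W(\mathrm{MV}_{\rho'},\Lambda)\le B(G_\rho,T_\rho).$$

*Proof.* The voter with the smallest $\Lambda_{ii}$ has risk at most $G_\rho$. Theorem 1 gives $C(G_\rho,T_\rho)$ for $\rho'=\rho$.

For indices $i,j,k$, not necessarily distinct, the vote with weights $(\delta_i+\delta_j+\delta_k)/3$ errs only if two of the three listed voters err. Its risk is therefore at most $\Lambda_{ij}+\Lambda_{ik}+\Lambda_{jk}$. For independent $i,j,k\sim\rho$ this sum has mean $3T_\rho$, so its minimum is at most $3T_\rho$. ∎

The union bound for three voters is standard; see, for example, Simon (2015). Our main theorem says that nothing improves on these three elementary options.

**Theorem 4** (Lower bound for all rules). *Let $(G,T)\in\Omega$ and $M\ge1$. For every aggregation rule $g$ there is a distribution $D$, with binary labels and predictions and with tandem matrix $\Lambda_M(G,T)$, such that*

$$L_D(g)\ge\min\{G,\ 3T,\ C(G,T)\}.$$

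The proof rests on an inequality for quadratic set functions. Call a function

$$P(A)=\alpha+\sum_{i\in A}\beta_i+\sum_{\{i,j\}\subseteq A}\kappa_{ij},\qquad A\subseteq[M],$$

*admissible* if $P(A)\ge0$ and $\max\{P(A),P(A^c)\}\ge1$ for all $A$. The last sum is over pairs of distinct indices, and the coefficients may have any sign. Let

$$\varphi_P(z)=\alpha+z\sum_i\beta_i+z^2\sum_{i<j}\kappa_{ij}.$$

For $z\in[0,1]$, this is the mean of $P$ on a random set that contains each index independently with probability $z$.

**Lemma 5.** *For $0<\mu<1/2$, let $Q_\mu=\min\{12\mu^2,2\mu\}$. Every admissible $P$ satisfies*

$$\varphi_P(\mu)+Q_\mu\,\varphi_P(1/2)\ge Q_\mu.$$

The lemma is proved in Appendix A. Equality holds for $P(A)=\binom{|A\cap\{1,2,3\}|}{2}$ when $\mu\le1/6$, for $P(A)=\mathbb 1(1\in A)$ when $\mu\ge 1/6$, and in the limit $M\to\infty$ for $P(A)=(|A|/M-\mu)^2/(1/2-\mu)^2$. These functions correspond to the three rules of Theorem 3.

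*Proof of Theorem 4.*

*Step 1: duality.* For $A\subseteq[M]$ and $y\in\{0,1\}$, consider the example with label $y$ on which the voters in $A$ predict $1-y$ and the others predict $y$. Let $\mathcal F$ be the family of sets $A$ such that $g$ errs on this example for at least one $y$. The examples $(A,0)$ and $(A^c,1)$ have the same predictions and different labels. Hence $\mathcal F$ contains $A$ or $A^c$ for every $A$.

It suffices to find a probability distribution $\nu$ on subsets of $[M]$ with

$$\nu(i\in A)=G\ \text{ for all } i,\qquad \nu(i,j\in A)=T\ \text{ for all } i\ne j,\tag{2}$$

and $\nu(\mathcal F)\ge B(G,T)$. We then draw $A\sim\nu$ and choose the label on which $g$ errs whenever there is one.

Maximization of $\nu(\mathcal F)$ under (2) is a bounded linear program, and it is feasible by Section 2. Programs of this kind go back to Boole; see Hailperin (1965). By duality, its value is the minimum of

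$$V(G,T)=\alpha+G\sum_i\beta_i+T\sum_{i<j}\kappa_{ij}$$

over quadratic set functions $P\ge\mathbb 1_{\mathcal F}$. Every such $P$ is admissible. We therefore fix an admissible $P$ and show that $V\ge B$ on $\Omega$. Note that $V$ is affine and $V(z,z^2)=\varphi_P(z)$.

*Step 2: the region $T\ge G/2$.* We have $V(0,0)=P(\emptyset)\ge0$. Since $P(A)+P(A^c)\ge1$ for all $A$,

$$V(\tfrac12,\tfrac14)=\varphi_P(\tfrac12)\ge\tfrac12,\qquad V(\tfrac12,\tfrac12)=\tfrac12\big(P(\emptyset)+P([M])\big)\ge\tfrac12.$$

Thus $V\ge G$ on the triangle with these three vertices, which contains the region.

*Step 3: a curve on which two rules tie.* For $0<\mu<1/2$, define

$$(G_\mu,T_\mu)=\frac{(\mu,\mu^2)+Q_\mu(\frac12,\frac14)}{1+Q_\mu}.$$

Lemma 5 and direct substitution give

$$V(G_\mu,T_\mu)\ge\frac{Q_\mu}{1+Q_\mu}=\min\{G_\mu,3T_\mu\}.\tag{3}$$

The optimal offset (1) at this point equals $\mu$. The slope $\tau(\mu)=T_\mu/G_\mu$ equals $4\mu/(1+6\mu)$ for $\mu\le1/6$ and $(1+2\mu)/4$ for $\mu\ge1/6$. It is an increasing bijection of $(0,1/2)$ onto itself.

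*Step 4: the region $T<G/2$.* Put $\mu=\mu^*$ and $Q=C/(1-C)$. By Lemma 2,

$$V(G,T)-C=(1-C)\big[\varphi_P(\mu)+Q\,(\varphi_P(1/2)-1)\big].$$

The bracket is affine in $Q$. It is nonnegative at $Q=0$ and, by Lemma 5, at $Q=Q_\mu$. So $V(G,T)\ge C$ if $Q\le Q_\mu$.

Suppose that $Q>Q_\mu$. The ratio $T/G=(\mu^2+Q/4)/(\mu+Q/2)$ is strictly increasing in $Q$, so $T/G=\tau(\mu')$ for some $\mu'>\mu$. Hence $(G,T)=\theta\,(G_{\mu'},T_{\mu'})$ for some $\theta>0$. Along this ray the optimal offset is $G\,(1/2-\tau(\mu'))/(1/2-G)$, which increases with $G$. Since $\mu<\mu'$, we get $\theta<1$. By (3),

$$V(G,T)=(1-\theta)V(0,0)+\theta V(G_{\mu'},T_{\mu'})\ge\theta\min\{G_{\mu'},3T_{\mu'}\}=\min\{G,3T\}.\qquad∎$$

Theorem 3 with uniform weights and Theorem 4 identify the minimax value.

**Corollary 6.** *For all $(G,T)\in\Omega$ and all $M$,*

$$B(G,T)\le R\big(\Lambda_M(G,T)\big)\le B\Big(G,\ T+\frac{G-T}{M}\Big).$$

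*In particular, $R(\Lambda_M(G,T))\to B(G,T)$ as $M\to\infty$. Any continuous function that can replace $B$ in Theorem 3 is at least $B$ everywhere on $\Omega$, even if arbitrary aggregation rules are allowed.*

By (1), $C<G$ is equivalent to $T<G/(4(1-G))$. This gives a jury theorem together with its converse.

**Corollary 7.** *If*

$$T<\max\Big\{\frac G3,\ \frac{G}{4(1-G)}\Big\},\tag{4}$$

*then $R(\Lambda_M(G,T))<G$ for all large $M$. Otherwise $R(\Lambda_M(G,T))=G$ for every $M$, and no rule can be guaranteed to beat a single voter.*

The second term in (4) is the large-jury form of Ladha's sufficient condition. The corollary shows that this condition is necessary when $G\ge1/4$, and gives its exact replacement when $G<1/4$.

Next we compare the optimum with the vote that minimizes the bound of Wu et al. The comparison concerns the true worst-case risk of that vote.

**Corollary 8.** *Let $(G,T)\in\Omega$ with $T<G/2$. On $\Lambda_M(G,T)$, the bound of Theorem 1 is minimized by the uniform weighting $\rho_u$, and*

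$$\lim_{M\to\infty}W\big(\mathrm{MV}_{\rho_u},\Lambda_M(G,T)\big)=C(G,T).$$

*This limit equals the minimax value $B(G,T)$ if and only if $C\le\min\{G,3T\}$. Under (4) we have $C\le\frac43B$, and the constant $\frac43$ cannot be reduced.*

*Proof.* Every weighting has $G_\rho=G$ and $T_\rho=T+(G-T)\sum_i\rho_i^2$. So $\rho_u$ is the minimizer, and its bound tends to $C$.

For the converse, take $s$ and $d$ as in Lemma 2 and a small $\varepsilon>0$. Draw a rate equal to $1/2+\varepsilon$ with probability $s/((d+\varepsilon)^2+s)$ and to $G-s/(d+\varepsilon)>0$ otherwise. Let binary voters err independently at this rate. The tandem matrix is $\Lambda_M(G,T)$. By the law of large numbers, the risk of $\mathrm{MV}_{\rho_u}$ tends to $s/((d+\varepsilon)^2+s)$, which tends to $C$ as $\varepsilon\to0$.

Under (4) we have $B=\min\{3T,C\}$, and $C\le4T$ gives the factor $4/3$. It is approached when $T=G^{3/2}$ and $G\to0$. ∎

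The distribution in Theorem 4 depends on the rule. The next theorem shows that it has to, and determines what randomization gains.

**Theorem 9** (Randomized rules).

*(a) Let $0\le\mu<1/2$. Draw $i\sim\rho$ and, independently, $U\in(\mu,1/2)$ with*

$$\mathbb P(U\le z)=\frac{(z-\mu)^2}{2z\,(1/2-\mu)^2}\qquad\text{for }\mu<z\le 1/2.$$

*Set $\rho'=\big(\rho+(1-2U)\,\delta_i\big)/(2-2U)$. Then, for every $D$,*

$$\mathbb E\big[L_D(\mathrm{MV}_{\rho'})\big]\le\tfrac12\,C_\mu(G_\rho,T_\rho).$$

*(b) For all $(G,T)\in\Omega$ and all $M$, there is a distribution $D$ with tandem matrix $\Lambda_M(G,T)$ on which every rule has risk at least $\min\{G,\ C(G,T)/2\}$.*

The proof is in Appendix B. If $T<G/2$ we apply (a) with $\mu=\mu^*$, and otherwise we use the best voter. The optimal guarantee on the expected risk of a randomized rule is therefore $\min\{G,C/2\}$, in the same sense as in Corollary 6.

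The idea behind (a) is the random threshold with which Kalai et al. (2008) save a factor of two when rounding a regression function. Here the extra weight on one voter replaces the threshold, so the result remains a weighted majority vote and allows any number of classes. Half of a Chebyshev-Cantelli expression also appears in Devijver's bound on the Bayes risk; see Devroye et al. (1996, Chapter 3).

## 5 From oracle to empirical bounds

The lower bound applies to every empirical bound that proceeds by bounding a second order oracle bound. Whenever such an estimate is correct, the certificate for the selected rule $g$ is at least $W(g,\Lambda)\ge R(\Lambda)$. No sharper concentration inequality, choice of prior, or parameter search can take it below $B(G,T)$ on $\Lambda_M(G,T)$.

The upper bounds can be approached from data. Suppose that each entry of $\Lambda$ is estimated on at least $n$ independent examples that were not used to train the two voters, as in the out-of-bag construction. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all the estimates $\hat\Lambda_{ij}$ are accurate to within

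$$\varepsilon=\sqrt{\frac{\ln(M(M+1)/\delta)}{2n}}.$$

On this event, the quantities

$$\hat\Lambda_{ii}+\varepsilon,\qquad \hat\Lambda_{ij}+\hat\Lambda_{ik}+\hat\Lambda_{jk}+3\varepsilon,\qquad C_\mu(\hat G_\rho,\hat T_\rho)+\frac{2\varepsilon}{(1/2-\mu)^2}$$

bound the risks of the three kinds of vote, simultaneously for all indices, all $\rho$, and all $\mu\in[0,1/2)$. They exceed their oracle counterparts by at most $2\varepsilon$, $6\varepsilon$, and $4\varepsilon/(1/2-\mu)^2$.

The third quantity may be replaced by a PAC-Bayesian upper bound on $C_\mu(G_\rho,T_\rho)$. For $\mu\ge0$, half of any such bound certifies the expected risk of the randomized vote of Theorem 9.

## 6 Comparison of the oracle bounds

By (1), $C\le3T$ is equivalent to $3T^2-(1/4+3G)T+G^2\ge0$. The smaller root of this quadratic is

$$T_-(G)=\frac{1+12G-\sqrt{1+24G-48G^2}}{24}=4G^2+O(G^3).$$

The quadratic is decreasing for $T\le G/3$ and equals $G(4G-1)/12$ at $T=G/3$. Together with (4), this splits $\Omega$ into three regions, which meet at $(G,T)=(1/4,1/12)$.

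| Optimal rule | $B(G,T)$ | Region for $G\le1/4$ | Region for $G>1/4$ |
|---|---|---|---|
| Full vote | $C$ | $T\le T_-(G)$ | $T\le G/(4(1-G))$ |
| Majority of three | $3T$ | $T_-(G)\le T\le G/3$ | empty |
| Single voter | $G$ | $T\ge G/3$ | $T\ge G/(4(1-G))$ |

For example, take $G=0.1$ and $T=0.03$. A large vote with the bound-minimizing weights can have risk close to $1/9$, which is worse than each of its members. Any three of those members have a majority with risk at most $0.09$, and no deterministic rule has a better guarantee.

To see which regions occur in practice, we substitute the values that Wu et al. (2021, Table 4) report for random forests weighted by the tandem bound. These are plug-in values of the oracle formulas and are not certificates.

| Data set | $G$ | $T$ | $C$ | $B$ | $\min\{G,C/2\}$ |
|---|---|---|---|---|---|
| Sensorless | 0.0192 | 0.0027 | 0.0100 | 0.0081 | 0.0050 |
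| Pendigits | 0.0610 | 0.0163 | 0.0613 | 0.0489 | 0.0306 |
| Splice | 0.1564 | 0.0424 | 0.1319 | 0.1272 | 0.0660 |
| MNIST | 0.1837 | 0.0750 | 0.2920 | 0.1837 | 0.1460 |

The first three lie in the region of the majority of three. Eleven of their sixteen data sets, including MNIST, lie in the region of the single voter. The remaining two are reported with too few digits to decide. The MNIST forest has test error $0.032$, yet for a homogeneous ensemble with the same $G$ and $T$, no deterministic rule can be certified below $0.1837$ from tandem losses.

## 7 Discussion

We found the optimal guarantees that tandem losses provide in terms of $G$ and $T$. When $G^2\ll T\ll G$, they are asymptotically $3T$ for deterministic rules and $2T$ for randomized rules, compared with $4T$ for the Chebyshev-Cantelli bound. When the errors are weakly correlated, that bound is already optimal among deterministic rules.

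The results are exact in the worst case over tandem matrices, and for homogeneous matrices as $M\to\infty$. For a particular inhomogeneous matrix, $R(\Lambda)$ may be smaller than $\min_\rho B(G_\rho,T_\rho)$, and we do not characterize it.

Joint errors of three voters lead to other rules. Place seven voters on the Fano plane and output the label of a unanimous line, if there is one. Any two lines meet, so this is well defined. Every two-coloring of the plane has a monochromatic line, so the rule errs only if all the voters on some line err. Averaging as in Theorem 3 gives the guarantee $7\,\mathbb E[Z_\rho^3]$, where Markov's inequality gives $8\,\mathbb E[Z_\rho^3]$. We do not know whether $7$ is optimal.

## A Proof of Lemma 5

We view the coefficients $\kappa_{ij}$ as the edge weights of a graph. The device of taking a maximum cut and then shrinking one side comes from the theory of judicious partitions (Bollobás and Scott, 1999). The additional difficulty here is that the linear coefficients of $P$ may be negative, so we must match all first moments exactly.

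Fix $\mu$, and put

$$Q=Q_\mu,\qquad p=\mu+Q/2,\qquad t=\mu^2+Q/4.$$

### A.1 Reduction to nonnegative edge weights

Suppose that $\kappa_{ij}<0$. Restrict $P$ to the sets that contain both or neither of $i$ and $j$, and regard these two indices as one. This family is closed under complements, so the result $P'$ is an admissible quadratic function of $M-1$ indices. The coefficient $\kappa_{ij}$ becomes a linear coefficient, and every other term keeps its degree. Hence

$$\varphi_{P'}(z)=\varphi_P(z)+\kappa_{ij}\,z(1-z)\le\varphi_P(z)\qquad\text{for }z\in[0,1].$$

The lemma for $P'$ therefore implies the lemma for $P$. After finitely many such steps we may assume that all $\kappa_{ij}\ge0$.

We will construct a nonnegative measure $\nu$ on subsets of $[M]$ with three properties. Here $\nu_i$ is the mass of the sets that contain $i$, and $\nu_{ij}$ is the mass of those that contain both $i$ and $j$.

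1. The total mass is $1+Q$, and $\nu_i=p$ for all $i$.
2. The sets with $P\ge1$ have mass at least $Q$.
3. $\sum_{i<j}\kappa_{ij}(\nu_{ij}-t)\le0$.

Since $P\ge0$, these properties prove the lemma:

$$Q\le\int P\,d\nu\le(1+Q)\alpha+p\sum_i\beta_i+t\sum_{i<j}\kappa_{ij}=\varphi_P(\mu)+Q\,\varphi_P(1/2).$$

For a set $K$, let $e(K)$ be the total edge weight inside $K$, and let $c(K)$ be the total weight between $K$ and $K^c$. Choose $A$ to maximize $c(A)$. By admissibility we may assume that $P(A)\ge1$, replacing $A$ by $A^c$ if necessary. Every vertex has at least as much weight across this cut as within its own side, since otherwise moving it would increase the cut. Summing over each side gives

$$c(A)\ge2e(A),\qquad c(A)\ge2e(A^c).\tag{5}$$

Below, a *$z$-sample* of a set contains each of its elements independently with probability $z$.

### A.2 The case $\mu\ge1/6$

Here $Q=p=2\mu$ and $t=\mu^2+\mu/2$. Let $\nu$ be the sum of a point mass $2\mu$ at $A$ and the law of a $2\mu$-sample of $A^c$. Properties 1 and 2 hold.

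The pair masses are $2\mu$ inside $A$, zero across the cut, and $4\mu^2$ inside $A^c$. The sum in property 3 is therefore

$$\Big(\frac{3\mu}2-\mu^2\Big)e(A)+\Big(3\mu^2-\frac\mu2\Big)e(A^c)-t\,c(A).$$

The two coefficients in parentheses are nonnegative and add up to $2t$. By (5), the sum is at most zero.

### A.3 The case $\mu<1/6$

Here $Q=12\mu^2$, $p=\mu+6\mu^2$, and $t=4\mu^2$, so $Q=3t$.

Choose an inclusion-minimal $K\subseteq A$ with $P(K)\ge1$, and let $m=|K|$, which may be zero. Minimality and admissibility give

$$P(K^c\cup\{i\})\ge1\qquad\text{for all }i\in K.\tag{6}$$

The weights are nonnegative, so passing from $A$ to $K$ cannot decrease the weight that a vertex of $K$ sends across the cut, and cannot increase its weight within its side. Hence $c(K)\ge2e(K)$.

Suppose that $\nu_{ij}$ equals $u$ inside $K$, $v$ across the cut, and $w$ inside $K^c$. Then property 3 follows from

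$$v\le t,\qquad w\le t,\qquad u+2v\le3t.\tag{7}$$

Indeed, these give $(u-t)\,e(K)\le2(t-v)\,e(K)\le(t-v)\,c(K)$ and $(w-t)\,e(K^c)\le0$.

**Small $K$: $m\mu\le3/4$.** Put $r=1-m\mu(1-6\mu)$. Since $\mu<1/6$,

$$4r\ge1+18\mu\ge(1+6\mu)^2.$$

It follows that $p^2/r\le4\mu^2=t$, and so $p/r\le t/p<1$. Let $\nu$ consist of:

- mass $Q$ at $K$;
- mass $\mu(1-6\mu)$ at each singleton $\{i\}$ with $i\in K$;
- $r$ times the law of a $(p/r)$-sample of $K^c$.

Properties 1 and 2 hold. We have $u=Q=3t$, $v=0$, and $w=p^2/r\le t$, which gives (7).

**Large $K$: $m\mu>3/4$.** In this case $m\ge5$. For a parameter $a\in[0,3\mu^2]$, to be chosen below, put

$$x=\mu-6\mu^2+a\Big(1-\frac1m\Big),\qquad z=p-a,\qquad\sigma=x+z=2\mu-\frac am.$$

Then $0<x<\mu<z$ and $\sigma\le2\mu<1/3$. Let $N$ take values in $\{\lfloor mx\rfloor,\lceil mx\rceil\}$ with mean $mx$, and put $\xi=N/m$.

We always have $\xi\le\sigma$. If $mx\le1$, then $N\le1<2m\mu-a=m\sigma$. If $mx>1$, then $N<mx+1<2mx<m\sigma$.

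Let $\nu$ consist of:

- mass $Q-a$ at $K$;
- mass $a/m$ at each set $K^c\cup\{i\}$ with $i\in K$;
- the law of the following random set: draw $N$, and take the union of a uniform $N$-element subset of $K$ and a conditionally independent $(\sigma-\xi)$-sample of $K^c$.

For $i\in K$ we have $\nu_i=Q-a+a/m+x=p$, and for $i\notin K$ we have $\nu_i=a+z=p$. Thus property 1 holds. Property 2 follows from (6). The pair masses are

$$u=Q-a+\mathbb E[\xi^2]-\frac{\mathbb E[\xi(1-\xi)]}{m-1},\qquad v=\frac am+\mathbb E[\xi(\sigma-\xi)],\qquad w=a+\mathbb E[(\sigma-\xi)^2].$$

In particular, $v\le3\mu^2+\sigma^2/4\le t$.

*Choice of $a$.* We have $w=a+z^2+\mathrm{Var}(\xi)$. If $f$ is the fractional part of $mx$, then $\mathrm{Var}(\xi)=f(1-f)/m^2$. This is continuous in $a$ and is at most $x/m$. At $a=0$ we have $z=p$ and $x=2\mu-p$, so

$$w\le p^2+\frac xm\le p^2+\frac{4\mu}3x\le p^2+(2\mu+p)x=t.$$

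At $a=3\mu^2$ we have $w\ge3\mu^2+z^2>t$. We can therefore choose $a$ such that $w=t$.

*The remaining inequality.* With this choice, (7) reduces to $u+2v+w\le4t$. Using $4t=Q+4\mu^2$ and $4\mu^2-\sigma^2=(a/m)(2\mu+\sigma)$, we obtain

$$u+2v+w-4t=\frac am\,(2-2\mu-\sigma)-\frac{x-\mathbb E[\xi^2]}{m-1}.\tag{8}$$

The equation $w=t$ can be written as

$$a\Big(1-\frac{2\mu+\sigma}m\Big)=2\sigma x-\mathbb E[\xi^2].$$

Since $2\mu+\sigma<1$, it implies $0\le a(1-1/m)\le2\sigma x-\mathbb E[\xi^2]$. Also $0\le2-2\mu-\sigma\le2(1-\sigma)$. Multiplying these two inequalities gives

$$(m-1)\,\frac am\,(2-2\mu-\sigma)\le4\sigma(1-\sigma)\,x-2(1-\sigma)\,\mathbb E[\xi^2]\le x-\mathbb E[\xi^2],$$

where the last step uses $4\sigma(1-\sigma)\le1$ and $2(1-\sigma)\ge1$. So (8) is at most zero, and (7) holds. ∎

## B Proof of Theorem 9

**Part (a).** The function $(z-\mu)^2/z$ increases from zero on $(\mu,1/2]$, so the formula defines a continuous distribution for $U$. Put $\psi(z)=(z-\mu)_+^2/\big(2(1/2-\mu)^2\big)$. Then $z\,\mathbb P(U\le z)=\psi(z)$ for all $z\in[0,1/2]$.

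Fix an example with $Z_\rho=z$. Voter $i$ errs on it with probability $z$. If that voter errs, then $Z_{\rho'}\ge1/2$ is equivalent to $z\ge U$. Otherwise it is equivalent to $z\ge1-U$. Hence

$$\mathbb P_{i,U}\big(Z_{\rho'}\ge1/2\big)=\begin{cases}\psi(z),&z\le1/2,\\ z+(1-z)\,\mathbb P(U\ge1-z)=1-\psi(1-z),&z>1/2.\end{cases}$$

The function $\psi$ is convex and $\psi(1/2)=1/2$, so $1-\psi(1-z)\le\psi(z)$. Taking the expectation over the example gives

$$\mathbb E\big[L_D(\mathrm{MV}_{\rho'})\big]\le\mathbb E_D[\psi(Z_\rho)]\le\frac{\mathbb E_D[(Z_\rho-\mu)^2]}{2(1/2-\mu)^2}=\tfrac12\,C_\mu(G_\rho,T_\rho).$$

**Part (b).** Let $Y$ be uniform on $\{0,1\}$ and independent of the set $A$ of erring voters, who predict $1-Y$. If the law of $A$ is invariant under complements, then the predictions are independent of $Y$, and every rule errs with probability at least $1/2$.

If $T<G/2$, let $A$ be a $1/2$-sample of $[M]$ with probability $C$, and a $\mu^*$-sample otherwise. By Lemma 2 the tandem matrix is $\Lambda_M(G,T)$. The first component is invariant under complements, so every rule has risk at least $C/2$.

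If $T\ge G/2$, use a mixture of three components:

- with probability $4(G-T)$, let $A$ be a $1/2$-sample of $[M]$;
- with probability $2(2T-G)$, let $A$ be uniform on $\{\emptyset,[M]\}$;
- with probability $1-2G$, let $A=\emptyset$.

Each voter has loss $2(G-T)+(2T-G)=G$, and each pair has tandem loss $(G-T)+(2T-G)=T$. The first two components are invariant under complements and have total probability $2G$, so every rule has risk at least $G$. ∎
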